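# Optimal Equalized Odds and Resource Monotonicity with Three Fractional Agents per Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Gölz, Kahng, and Procaccia showed that a divisible resource can be allocated under equalized odds, at maximum efficiency, so that no agent loses when the budget grows. Their allocation may be fractional for every agent. We strengthen the theorem in the same setting of binary types, calibrated scores, and disjoint groups: all of its guarantees can be kept with at most three fractional agents per group at every budget. The number three is optimal. For indivisible goods, this yields a lottery over rankings whose top-$k$ set, for every $k$, is an optimal equalized-odds allocation in expectation and always agrees with one on all but three agents per group. With eleven in place of three, we can also ensure that, within a group, a higher score never means a lower chance of selection.

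## 1 Introduction

A college admits students from a ranked list, and it often does not know how far down the list it will go. Suppose that it wants the admitted class to satisfy *equalized odds* [9]: qualified applicants should be admitted at the same rate in every group, and so should unqualified applicants. Can a single list serve every class size?

Gölz, Kahng, and Procaccia [5, Theorem 2] answered the fractional version of this question. They proved that the most efficient equalized-odds allocations can be chosen to satisfy *resource monotonicity*, so that no agent's share decreases as the budget grows.

Two obstacles separate their theorem from an admissions list. First, the allocation may be fractional for everybody. Shares can be read as probabilities, but the theorem then says nothing about the class that is actually drawn. Second, the allocation may favor weaker applicants within a group. Consider two groups with scores $(1,\frac34,\frac14,0)$ and $(\frac34,\frac12,\frac12,\frac14)$, and a budget of two. In the first group, the construction of [5] gives a full unit to the agent with score $\frac34$ and nothing to the agent with score $1$.

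### 1.1 Our Approach and Results

We remove both obstacles. Our main result, Theorem 1, gives resource-monotone, maximally efficient equalized-odds allocations with **at most three fractional agents per group** at every budget. Theorem 2 shows that two are not enough, even for two groups and integer budgets. Since two suffice for any single budget, resource monotonicity costs exactly one more fractional agent per group in the worst case.

Theorem 3 adds *order preservation*: within each group, expected shares are monotone in the score. Every realization keeps the guarantees of [5] and has at most eleven fractional agents per group. Theorem 4 turns both results into lotteries over rankings, which are exactly fair and optimal in expectation and within three (or eleven) agents per group of this ideal in every draw.

As in [5], each group must follow a prescribed concave curve of efficiency against budget. We follow it by mixing one agent whose score is above the curve's slope with one whose score is below. The difficulty is that the slope keeps falling, which can leave many agents partly served. A look-ahead rule finishes these agents before they accumulate. For order preservation, we cut each group into score tiers, only two of which are in use at any time.

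### 1.2 Related Work

The closest work is [5], whose geometric description of the optimum we use. That description builds on Hardt et al. [9] and is related to the lattice structure of experiments with two states [3]. For a single operating point, the randomized thresholds of [9] and the continuous rules of Small et al. [16] are monotone in the score. Nandy et al. [12] randomize scores to obtain equalized odds at all thresholds. These guarantees concern probabilities rather than the selected set.

Rastogi and Joachims [14] construct rankings that approximately equalize true positive rates in every prefix, but they do not constrain false positive rates. Gorantla et al. [7] sample rankings that always satisfy bounds on group representation, and Gölz, Peters, and Procaccia [6] construct house-monotone apportionment lotteries. Combining exact fairness in expectation with approximate fairness in every outcome is known as the best-of-both-worlds approach [2]. Sampling fair rankings through Birkhoff's theorem is standard [15].

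Several of our tools have precedents. Balancing high against low items is familiar from the Steinitz problem [8] and from the stock size and gasoline problems, for which Newman et al. [13] round doubly stochastic matrices with additive error in the weighted prefix sums. We instead follow the target exactly. Our invariant is the classical criterion for majorization [10], and our tiers come from the greedy tangent construction for nested polygons [1]. Finally, order preservation without a bound on fractional agents can be derived from the extreme-point theorem of Kleiner et al. [11]. The contribution of Theorem 3 is to obtain the two together.

## 2 Our Model

An instance consists of $n$ agents, partitioned into groups $N_g$. Agent $i$ has a *score* $p_i\in[0,1]$, the probability that her type is positive. Write
$$a_g=\sum_{i\in N_g}p_i,\qquad b_g=\sum_{i\in N_g}(1-p_i).$$
We assume throughout that $a_g,b_g>0$, so that the rates below are defined.

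An *allocation* of budget $k\in[0,n]$ is a vector $x\in[0,1]^n$ with $\sum_i x_i=k$. Its *efficiency* is $\sum_i p_ix_i$. Its *signature* in group $g$ is the pair of true and false positive rates
$$\Big(\frac1{a_g}\sum_{i\in N_g}p_ix_i,\ \ \frac1{b_g}\sum_{i\in N_g}(1-p_i)x_i\Big).$$
The allocation satisfies *equalized odds* if all groups have the same signature. We call it *optimal* if it satisfies equalized odds and has maximum efficiency among such allocations of budget $k$.

A *path* assigns an allocation $x(k)$ to each budget $k\in[0,n]$ so that every $x_i(k)$ is nondecreasing in $k$. Paths are thus resource monotone by definition. A path is *optimal* if all its allocations are. Theorem 2 of [5] says that every instance has an optimal path.

Agent $i$ is *fractional* if $0<x_i<1$. A path is *$c$-sparse* if, at every budget, each group has at most $c$ fractional agents. An allocation is *order preserving* if $p_i\ge p_j$ implies $x_i\ge x_j$ whenever $i$ and $j$ belong to the same group.

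In [5], agents with the same group and score form a *bucket*, and allocations are specified by bucket totals. Signatures and efficiency depend only on these totals, so our benchmark is the same as theirs.

## 3 Geometric Reduction to a Single Group

We first recall the geometry of [5]. The signatures $(u,v)$ attainable in group $g$ form a convex polygon $S_g\subseteq[0,1]^2$ containing $(0,0)$ and $(1,1)$. Let $\Gamma$ be the lower border of $\bigcap_g S_g$, traversed from $(0,0)$ to $(1,1)$. It is a polygonal chain with $O(n)$ edges. The edge directions $(\Delta u,\Delta v)$ are nonnegative, and $\Delta v/\Delta u\in[0,\infty]$ increases along the chain.

A common signature $(u,v)$ uses budget $\sum_g(a_gu+b_gv)$ and has efficiency $u\sum_g a_g$. The budget strictly increases along $\Gamma$. Among the common signatures with budget $k$, the one on $\Gamma$ has the largest $u$. Denote it by $(u(k),v(k))$. An allocation of budget $k$ is optimal exactly when every group has this signature.

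Now fix $g$. Parametrize $\Gamma$ by the group's total share $t=a_gu+b_gv\in[0,|N_g|]$, and let $Q_g(t)=a_gu$ be the group's contribution to efficiency. On an edge of $\Gamma$, the slope of $Q_g$ is
$$\frac{a_g\Delta u}{a_g\Delta u+b_g\Delta v}.$$
Hence $Q_g$ is concave and piecewise linear.

This leads to a problem about one group, which we state with general masses. There are finitely many *items*, with masses $w_i>0$, scores $p_i$, and total mass $W$. For a vector $0\le y\le w$, let
$$f(y)=\Big(\sum_i y_i,\ \sum_i p_iy_i\Big).$$

- A *target* is a concave, piecewise linear function $Q$ on $[0,W]$ whose graph lies in the image of $f$. In particular, $Q(0)=0$ and $Q(W)=\sum_i p_iw_i$.
- A *schedule* for $Q$ is a coordinatewise nondecreasing map $t\mapsto y(t)$ with $0\le y(t)\le w$ and $f(y(t))=(t,Q(t))$. We refer to $t$ as time.
- Item $i$ is *open* if $0<y_i<w_i$ and *finished* if $y_i=w_i$.

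Since $\Gamma\subseteq S_g$, the function $Q_g$ is a target for the agents of $N_g$ with unit masses. Given a schedule $y^g$ for each $Q_g$, set
$$x_i(k)=y^g_i\big(a_gu(k)+b_gv(k)\big)\qquad(i\in N_g).\tag{1}$$
These shares are nondecreasing in $k$, and every group has signature $(u(k),v(k))$. Therefore (1) defines an optimal path.

## 4 Combining Resource Monotonicity with Near-Integrality

### 4.1 Three Fractional Agents

For a single budget, two fractional agents per group suffice. Indeed, the signature imposes two linear equations on $[0,1]^{N_g}$, and a vertex of the resulting polytope has at most two fractional coordinates. Vertices chosen for different budgets need not be comparable, but one more fractional agent resolves all conflicts.

**Theorem 1.** *Every instance has a $3$-sparse optimal path. It can be computed with polynomially many arithmetic operations.*

The proof is in Appendix A. It works for arbitrary masses. Thus, if the members of a bucket must receive equal shares, it gives an optimal path with at most three fractional buckets per group.

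**Theorem 2.** *There is an instance with two groups in which every optimal path has three fractional agents in one group at some integer budget.*

*Proof.* Group 0 consists of agents $1,2,3$ with scores $1,\frac12,0$. Group 1 has seven agents with score $\frac34$, one with score $\frac12$, and seven with score $\frac14$. Both groups have mean score $\frac12$. Under equalized odds, they therefore receive $k/6$ and $5k/6$ units, respectively.

Let $H$ and $L$ be the total shares of the agents with scores $\frac34$ and $\frac14$. For a common signature $(u,v)$,
$$\tfrac32(u-v)=x_1-x_3=\frac{H-L}{10}.$$
At a fixed budget, maximizing efficiency means maximizing this quantity. For $k=8,9,10$, the largest possible values of $H-L$ are $\frac{20}3,7,\frac{20}3$. Group 0 can match them with the shares $(\frac23,\frac23,0)$, $(\frac7{10},\frac45,0)$, and $(\frac23,1,0)$. So optimal allocations at these budgets have $x_1-x_3=\frac23,\frac7{10},\frac23$, respectively.

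In particular, every optimal allocation at $k=9$ has
$$(x_1,x_2,x_3)=\big(\tfrac7{10}+s,\ \tfrac45-2s,\ s\big),\qquad 0\le s\le\tfrac3{10}.\tag{2}$$
If $0<s<\frac3{10}$, all three agents are fractional. For the other two cases, note that along an optimal path no share in Group 0 changes by more than $\frac16$ between consecutive integer budgets.

If $s=0$, then at $k=10$ we have $x_1\in[\frac7{10},\frac{13}{15}]$, $x_2\in[\frac45,\frac{29}{30}]$, and $x_3=x_1-\frac23$. All three are fractional.

If $s=\frac3{10}$, then at $k=8$ we have $x_2\in[\frac1{30},\frac15]$, $x_3\in[\frac2{15},\frac3{10}]$, and $x_1=x_3+\frac23$. Again all three are fractional. ∎

### 4.2 Order Preservation

A single optimal path cannot in general be both sparse and order preserving (Proposition 6). The conflict disappears when order preservation is required in expectation.

**Theorem 3.** *Every instance has a random path $x$ such that*

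1. *every realization is optimal and $11$-sparse, and*
2. *the allocation $\mathbb E[x(k)]$ is order preserving for every $k\in[0,n]$.*

The proof is in Appendix B. Signatures are linear, so $k\mapsto\mathbb E[x(k)]$ is itself an optimal path.

### 4.3 Indivisible Goods

A *ranking* of the agents allocates $k$ indivisible goods to its first $k$ agents, and is thus resource monotone. Call a ranking *optimal up to $c$ agents* if, for every integer $k\in[0,n]$, this allocation agrees with some optimal allocation of budget $k$ on all but at most $c$ agents per group.

In every prefix of such a ranking, the number of agents from group $g$ is within $c$ of the group's optimal share. The group's true and false positive rates, computed from the scores, are within $c/a_g$ of $u(k)$ and $c/b_g$ of $v(k)$.

**Theorem 4.** *Every instance has a lottery over rankings such that*

1. *for every integer $k\in[0,n]$, the probabilities of being among the first $k$ agents form an optimal allocation, and*
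2. *every ranking in the support is optimal up to three agents.*

*With eleven in place of three, the allocations in part 1 can also be made order preserving.*

*Proof.* Let $x$ be a $c$-sparse optimal path, and define
$$M_{ik}=x_i(k)-x_i(k-1)\qquad(1\le i,k\le n).$$
This matrix is nonnegative, and its rows and columns sum to one. By Birkhoff's theorem [4], it is a convex combination of permutation matrices. In the corresponding lottery, agent $i$ is among the first $k$ with probability $x_i(k)$. Whenever $x_i(k)\in\{0,1\}$, every ranking in the support must agree with this value. Hence all these rankings are optimal up to $c$ agents, and Theorem 1 gives the first claim.

For the second claim, use the random path of Theorem 3. Every realization of $M$ lies in the convex hull of the permutation matrices of rankings that are optimal up to eleven agents. This hull is a polytope, so it also contains $\mathbb E[M]$. The resulting lottery has selection probabilities $\mathbb E[x(k)]$. ∎

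## 5 Discussion

The compatibility of equalized odds with resource monotonicity depends very little on divisibility. For each budget, only three agents per group need a fractional share, however large the population is.

This constant is exact, but two others remain open. We do not know whether eleven can be lowered to three in Theorem 3. Moreover, the definition of optimality up to $c$ agents does not require the comparison allocations to form a path, so Theorem 2 does not rule out $c=2$ in Theorem 4. Equation (2) does rule out $c=1$, because every allocation in it has at least two fractional agents. The best constant in part 2 of Theorem 4 is therefore two or three.

## References

[1] A. Aggarwal, H. Booth, J. O'Rourke, S. Suri, and C. K. Yap. Finding minimal convex nested polygons. *Information and Computation*, 83(1), 1989.

[2] H. Aziz, R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex ante and ex post fairness in resource allocation. *Operations Research*, 72(4), 2024.

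[3] N. Bertschinger and J. Rauh. The Blackwell relation defines no lattice. arXiv:1401.3146, 2014.

[4] G. Birkhoff. Tres observaciones sobre el álgebra lineal. *Universidad Nacional de Tucumán, Revista A*, 5, 1946.

[5] P. Gölz, A. Kahng, and A. D. Procaccia. Paradoxes in fair machine learning. *NeurIPS*, 2019.

[6] P. Gölz, D. Peters, and A. D. Procaccia. In this apportionment lottery, the House always wins. *EC*, 2022.

[7] S. Gorantla, A. Mehrotra, A. Deshpande, and A. Louis. Sampling individually-fair rankings that are always group fair. arXiv:2306.11964, 2023.

[8] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14, 1980.

[9] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

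[11] A. Kleiner, B. Moldovanu, and P. Strack. Extreme points and majorization: Economic applications. *Econometrica*, 89(4), 2021.

[12] P. Nandy, C. DiCiccio, D. Venugopalan, H. Logan, K. Basu, and N. El Karoui. Achieving fairness via post-processing in web-scale recommender systems. arXiv:2006.11350, 2020.

[13] A. Newman, H. Röglin, and J. Seif. The alternating stock size problem and the gasoline puzzle. arXiv:1511.09259, 2015.

[14] R. Rastogi and T. Joachims. Fairness in ranking under disparate uncertainty. *EAAMO*, 2024.

[15] A. Singh and T. Joachims. Fairness of exposure in rankings. *KDD*, 2018.

[16] E. Small, K. Sokol, D. Manning, F. D. Salim, and J. Chan. Equalised odds is not equal individual odds: Post-processing for group and individual fairness. *FAccT*, 2024.

# Appendix

## A Formal Proof of Theorem 1

Apply Lemma 5 below to each target $Q_g$, and combine the schedules through (1). The result is an optimal path. Its fractional agents are the open items, so it is $3$-sparse. The chain $\Gamma$ comes from an intersection of $O(n)$ half-planes, so the whole construction takes polynomially many arithmetic operations. ∎

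**Lemma 5.** *Every target $Q$ has a piecewise linear schedule with at most three open items at any time. If $Q$ is linear, two suffice. The schedule can be computed with a number of arithmetic operations polynomial in the number of items and of pieces of $Q$.*

*Proof.* We may assume that the scores are distinct. Otherwise, merge items with equal scores and serve the members of a merged item one after another. This does not increase the number of open items. We say that an item is *better* than another if its score is higher.

**High and low items.** Let $q$ be the right derivative of $Q$, a nonincreasing step function on $[0,W)$. We build the schedule forward in time. At time $t$, the remaining masses $r_i=w_i-y_i(t)$ satisfy
$$\sum_i r_i=W-t,\qquad \sum_i p_ir_i=\int_t^W q(s)\,ds.\tag{3}$$
Let $\theta_i$ be the first time at which $q\le p_i$, or $W$ if there is none. An unfinished item $i$ is *low* if $t<\theta_i$, that is, if $p_i<q(t)$. Otherwise it is *high*. A high item stays high until it finishes, and better items have weakly smaller $\theta_i$.

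Suppose that $t<W$ and no item is low. Then
$$\sum_i p_ir_i\ \ge\ (W-t)\,q(t)\ \ge\ \int_t^Wq(s)\,ds,$$
and (3) forces equality throughout. As scores are distinct, we obtain:

> **(a)** If $t<W$ and no item is low, then exactly one item is unfinished, and $q$ equals its score on $[t,W)$.

In this situation, we complete the schedule by serving that item.

**Running a pair.** Let $h$ be high and $\ell$ low. To *run* $(h,\ell)$ is to increase $y_h$ and $y_\ell$ at the respective rates
$$\frac{q(t)-p_\ell}{p_h-p_\ell}\qquad\text{and}\qquad\frac{p_h-q(t)}{p_h-p_\ell}.$$
Before time $\theta_\ell$, these rates are nonnegative, sum to one, and have mean score $q(t)$. The run therefore follows $Q$. It can continue until time $\theta_\ell$ or until one of the two items finishes.

Write $z_+=\max(z,0)$, and define the *slack* of a low item $j$ by
$$\sigma_j=\sum_i r_i(p_i-p_j)_+-\int_t^W(q(s)-p_j)_+\,ds.$$
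All slacks are nonnegative at time $0$. To see this, choose $0\le y\le w$ with $f(y)=(\theta_j,Q(\theta_j))$. Then
$$\int_0^W(q(s)-p_j)_+\,ds=Q(\theta_j)-p_j\theta_j=\sum_i y_i(p_i-p_j)\le\sum_i w_i(p_i-p_j)_+ .$$
If we run $(h,\ell)$ and $p_j\le p_\ell$, both terms of $\sigma_j$ decrease at rate $q(t)-p_j$. Hence:

> **(b)** Running $(h,\ell)$ does not change the slack of any low item with score at most $p_\ell$.

For high $h$ and low $j$, let
$$R_{hj}(t)=\int_t^W\frac{(q(s)-p_j)_+}{p_h-p_j}\,ds.$$
This is the mass of $h$ needed to run $(h,j)$ until $\theta_j$, and it is continuous and nonincreasing in $t$. Since $q(s)\le p_h$ for $s\ge t$, the ratio $(q(s)-z)_+/(p_h-z)$ is nonincreasing in $z<p_h$. So $R_{hj'}(t)\le R_{hj}(t)$ for every low $j'$ with $p_{j'}\ge p_j$. Moreover, $\sigma_{j'}\ge(p_h-p_{j'})(r_h-R_{hj'}(t))$. Hence:

> **(c)** If $r_h\ge R_{hj}(t)$, every low item with score at least $p_j$ has nonnegative slack.

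**The invariant.** Call the current state *regular* if

- all low items have nonnegative slack,
- at most two items are open, and
- no low item other than the best low item is open.

The initial state is regular. We describe a round that leads from a regular state with a low item to another regular state. At most three items are open during the round, and some item either finishes or turns from low to high.

*Case 1: at most one high item is open.* Let $\ell$ be the best low item. The integral in $\sigma_\ell$ is positive and $\sigma_\ell\ge0$, so some unfinished item is better than $\ell$. That item must be high. Let $h$ be the open high item if there is one, and any high item otherwise.

Run $(h,\ell)$ until one of the two finishes or time $\theta_\ell$ is reached. Only $h$ and $\ell$ can be open, and the new state is regular by (b).

*Case 2: two high items $h,h'$ are open.* No other item is open. Say that a pair of a high item and a low item $j$ *lasts* if, starting from the state at the beginning of the round, it could be run until $\theta_j$ with both items still unfinished at that time. A pair containing the worst low item cannot last. If it did, we would reach a state with two unfinished items and no low item, contradicting (a).

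We may therefore let $\ell$ be the best low item for which at least one of $(h,\ell)$ and $(h',\ell)$ does not last. Name the high items so that $(h',\ell)$ does not last.

If $\ell$ is the best low item overall, run $(h',\ell)$ until one of the two finishes, which happens by time $\theta_\ell$. Only $h,h',\ell$ can be open during this run, and at most two of them afterwards. The new state is regular by (b).

Otherwise, let $j$ be the worst low item that is better than $\ell$. By the choice of $\ell$, the pair $(h,j)$ lasts. In particular, $r_h>R_{hj}(t)$. Note also that $\theta_j\le\theta_\ell$. We proceed in up to three steps.

1. Run $(h',\ell)$ until one of the two finishes. End the round if $\ell$ has finished or $t\ge\theta_j$.

2. Otherwise $h'$ has finished. We still have $r_h>R_{hj}(t)$, because $h$ was not served in Step 1. Run $(h,\ell)$ until $\ell$ finishes, or $t=\theta_j$, or $r_h=R_{hj}(t)$. Item $h$ cannot finish before one of these events. End the round if either of the first two occurs.

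3. Otherwise $r_h=R_{hj}(t)$. Run $(h,j)$ until $\theta_j$, at which time $h$ finishes. Item $j$ has enough mass for this run: it has not been served yet, and it had enough for the longer run starting at the beginning of the round.

In the three steps, the open items lie in $\{h,h',\ell\}$, $\{h,\ell\}$, and $\{h,j,\ell\}$, respectively. Steps 1 and 3 each finish an item in their set. Thus the round finishes at least one item and ends with at most two open items.

It remains to check regularity. By (b), none of the steps changes the slack of a low item with score at most $p_\ell$. If the round ends at a time $t\ge\theta_j$, then no low item is better than $\ell$, and the only low item that can be open is $\ell$. The state is then regular. If the round ends before $\theta_j$, then $\ell$ finished in Step 1 or 2. In this case no low item is open, and $r_h\ge R_{hj}(t)$. By (c), the low items better than $\ell$ have nonnegative slack as well, so the state is again regular.

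**Termination.** Each item finishes once and turns from low to high at most once. The number of rounds is therefore at most twice the number of items. Afterwards, either $t=W$ or (a) completes the schedule. Each round requires only polynomially many integrals of step functions and solutions of piecewise linear equations.

Finally, suppose that $Q$ is linear. Then no low item ever becomes high, so Case 1 never leaves two high items open. Case 2 does not occur, and at most two items are open at any time. ∎

## B Equalized Odds and Order Preservation

### B.1 The Need for Randomization

**Proposition 6.** *For every $c$, there is an instance in which no optimal path is both $c$-sparse and order preserving at every budget.*

*Proof.* Let Group 0 consist of a single agent with score $\frac12$. Let Group 1 contain more than $c$ agents with distinct scores in $(0,1)$. Group 0 forces the common signature to be $(k/n,k/n)$. In Group 1, equality of the two rates says that scores and shares are uncorrelated, that is,
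$$\sum_{i,j\in N_1}(p_i-p_j)(x_i-x_j)=0.$$
Order preservation makes every term nonnegative. Hence all shares in Group 1 equal $k/n$, and they are all fractional when $0<k<n$. ∎

### B.2 Formal Proof of Theorem 3

Fix a group, and write $Q=Q_g$ and $W=|N_g|$. By (1), it suffices to construct a random schedule for $Q$ that always has at most eleven open agents and is order preserving in expectation.

Lay out the agents as consecutive unit intervals of $[0,W]$ in nonincreasing order of score, breaking ties uniformly at random. Let $P(s)$ be the integral of the score over $[0,s]$. This function does not depend on the tie-breaking. Since $P(s)$ is the largest efficiency attainable with $s$ units, we have $Q\le P$, with equality at $0$ and $W$.

Lemma 7 below cuts $[0,W]$ into *tiers* $[s_{j-1},s_j]$, with lengths $d_j$ and mean scores $\mu_j$. It also specifies the amount $z_j(t)$ that tier $j$ receives by time $t$. We must distribute this amount within the tier.

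**Serving one tier.** Fix tier $j$. Its *pieces* are its intersections of positive length with the agents' intervals. Regard the pieces as items, and let $w$ be the vector of their lengths. The linear function $z\mapsto\mu_jz$ on $[0,d_j]$ is a target for these items, as the vectors $(z/d_j)w$ show. By Lemma 5, it has a schedule $\gamma$ with at most two open pieces.

Extend $\gamma$ to $[0,2d_j]$ by $\gamma(z+d_j)=\gamma(z)+w$. Draw $\varphi$ uniformly from $[0,d_j)$, and set
$$\gamma^\varphi(z)=\gamma(\varphi+z)-\gamma(\varphi)\qquad(0\le z\le d_j).$$
This map is nondecreasing from $0$ to $w$ and satisfies $f(\gamma^\varphi(z))=(z,\mu_jz)$, so it is again a schedule.

If piece $i$ is open under $\gamma$ neither at $\varphi$ nor at $(\varphi+z)\bmod d_j$, then $\gamma_i^\varphi(z)$ is an integer multiple of $w_i$. Hence $\gamma^\varphi$ has at most four open pieces at any time. Moreover,
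$$\mathbb E[\gamma^\varphi(z)]=\frac1{d_j}\Big(\int_{d_j}^{d_j+z}\gamma(s)\,ds-\int_0^z\gamma(s)\,ds\Big)=\frac z{d_j}\,w.\tag{4}$$

**Combining the tiers.** At time $t$, serve each tier $j$ according to its own shifted schedule, evaluated at $z_j(t)$. Give every agent the sum of the shares of her pieces. By Lemma 7(i), this is a schedule for $Q$.

By Lemma 7(ii), at any time all tiers before some tier $j$ are full and all tiers after $j+1$ are empty. At most three agents contain one of the boundaries $s_{j-1},s_j,s_{j+1}$ in the interior of their interval. Every other open agent is an open piece of tier $j$ or tier $j+1$. So at most $3+4+4=11$ agents are open.

Finally, condition on the tie-breaking. By (4), an agent's expected share is the integral, over her interval, of the step function that equals $z_j(t)/d_j$ on tier $j$. This function is nonincreasing by Lemma 7(iii), so expected shares are nonincreasing along the layout. Averaging over the tie-breaking preserves the inequalities between distinct scores and gives equal expected shares to equal scores. ∎

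**Lemma 7.** *Let $Q\le P$ be concave, piecewise linear functions on $[0,W]$ with $Q(0)=P(0)=0$ and $Q(W)=P(W)$. There are points $0=s_0<\dots<s_T=W$ such that, with*
$$d_j=s_j-s_{j-1},\qquad\mu_j=\frac{P(s_j)-P(s_{j-1})}{d_j},$$
*there exist nondecreasing functions $z_j:[0,W]\to[0,d_j]$ satisfying the following at every time $t$:*

*(i) $\sum_jz_j(t)=t$ and $\sum_j\mu_jz_j(t)=Q(t)$;*

*(ii) for some $j$, we have $z_i(t)=d_i$ for all $i<j$ and $z_i(t)=0$ for all $i>j+1$;*

*(iii) $z_j(t)/d_j$ is nonincreasing in $j$.*

*Proof.* We draw successive chords of $P$ that touch $Q$. Given $s_{j-1}<W$, consider the ratio
$$\frac{Q(t)-P(s_{j-1})}{t-s_{j-1}},\qquad t\in(s_{j-1},W].$$
On each linear piece of $Q$, it is either constant or strictly monotone. On the first piece it is nondecreasing, because $Q(s_{j-1})\le P(s_{j-1})$. It therefore attains a maximum $\mu_j$, and its largest maximizer $t_j$ is a corner of $Q$ or equals $W$.

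The line $L_j(t)=P(s_{j-1})+\mu_j(t-s_{j-1})$ lies weakly above $Q$ on $[s_{j-1},W]$. We have
$$L_j(t_j)=Q(t_j)\le P(t_j),\qquad L_j(W)\ge Q(W)=P(W).$$
So $L_j$ meets $P$ in $[t_j,W]$. Let $s_j$ be the largest such meeting point. Then $\mu_j$ is the slope of the chord, as in the statement, and
$$s_{j-1}<t_j\le s_j.$$
The points $t_j$ strictly increase and come from a finite set, so the construction ends with $s_T=W$. Since $L_T(W)=Q(W)$, also $t_T=W$. Concavity of $P$ gives $\mu_j\ge\mu_{j+1}$, and equality would contradict the maximality of $s_j$. Thus $\mu_j>\mu_{j+1}$.

On $[0,t_1]$, the concave function $Q$ lies below $L_1$ and meets it at both ends, so $Q=L_1$. There we set $z_1(t)=t$ and leave the other tiers empty.

On $[t_j,t_{j+1}]$, define the convex functions
$$\alpha(t)=\frac{L_{j+1}(t)-Q(t)}{\mu_j-\mu_{j+1}},\qquad\beta(t)=\frac{L_j(t)-Q(t)}{\mu_j-\mu_{j+1}}.$$
Set $z_j=d_j-\alpha$ and $z_{j+1}=\beta$. Keep the earlier tiers full and the later tiers empty, which gives (ii).

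The function $\beta$ is nonnegative and vanishes at $t_j$, so by convexity it is nondecreasing. The function $\alpha$ vanishes at $t_{j+1}$ and is nonnegative on the nondegenerate interval $[s_j,t_{j+1}]$. Its left derivative at $t_{j+1}$ is thus at most zero, and by convexity it is nonincreasing on all of $[t_j,t_{j+1}]$.

Both lines pass through $(s_j,P(s_j))$, so $\beta(t)-\alpha(t)=t-s_j$. It follows that
$$\alpha(t_j)=s_j-t_j\le d_j,\qquad\beta(t_{j+1})=t_{j+1}-s_j\le d_{j+1}.\tag{5}$$
Hence $z_j$ rises from $t_j-s_{j-1}$ to $d_j$, while $z_{j+1}$ rises from $0$ to $t_{j+1}-s_j$. The definitions on consecutive intervals agree at their common endpoint, and every $z_j$ is nondecreasing with values in $[0,d_j]$.

For (i), the total amount served is $s_j-\alpha+\beta=t$, and
$$\sum_i\mu_iz_i=P(s_j)-\mu_j\alpha+\mu_{j+1}\beta=L_j(t)-(\mu_j-\mu_{j+1})\beta=Q(t).$$

For (iii), the convex function $\alpha/d_j+\beta/d_{j+1}$ is at most $1$ at both ends of $[t_j,t_{j+1}]$ by (5), and hence throughout the interval. This says that $z_j/d_j\ge z_{j+1}/d_{j+1}$. The remaining comparisons follow from (ii). ∎
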